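\documentclass[10pt,a4paper]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm,enumerate,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\p}[1]{\mathsf{#1}}
\newcommand{\dom}{\p{dom}}
\newcommand{\rr}{\mathrm{rr}}
\newcommand{\crr}{\mathrm{crr}}
\newcommand{\udb}{\mathrm{udb}}
\newcommand{\sdb}{\mathrm{sdb}}
\newcommand{\upb}{\mathrm{upb}}
\newcommand{\spb}{\mathrm{spb}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Termination of Depth-First Search in\\
Bottom-Up Model Generation with Blocking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blocking lets a bottom-up model generator find finite models by splitting on
whether two terms are equal. The usual termination results say that some
branch of the derivation is finite. Implementations, however, search
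depth-first and try the equation first. This paper proves two dichotomies for
that search, in an abstract model of Baumgartner and Schmidt's method with
by-need range restriction and unrestricted blocking. On one side of each
dichotomy every fair strategy that blocks eagerly is a decision procedure. On
the other side a single Horn clause set defeats all equality-first strategies.
For quantifier prefixes over predicates and constants, the good side consists
exactly of $\exists^*\forall^*$ and $\exists^*\forall\exists^*$. For
equality-free clause sets of description logic form extended by rules with
unary or guarded heads, a hereditary class of rule body graphs is on the good
side exactly if it contains no cycle of length five or more. We also show that
termination is undecidable for guarded Horn clauses in two variables, even for
inputs that have a model with at most three elements and on which the method
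halts without blocking. Finally, we give a counting rule for choosing which
case of a split to try first. With this rule, eager depth-first search decides
the above clause sets for all rule bodies, and hence the equality-free unary
negation fragment, without a bound on the domain size.
\end{abstract}

\section{Introduction}

Bottom-up model generation (BUMG) methods treat clauses as rules and apply
them to ground atoms, splitting on disjunctions, until they reach a
contradiction or a model. Function symbols can make this process infinite.
The remedy of \citet{BS16} is \emph{blocking}. In its unrestricted form it
adds the clause
\[
x\approx y\lor x\not\approx y\gets\dom(x)\land\dom(y),
\]
so that any two terms of the domain may be merged. If the input has a finite
model, then some branch of the derivation produces one.

A prover still has to find that branch. The implementation of Baumgartner and
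Schmidt blocks eagerly, tries the equation first, and backtracks only after a
contradiction. It is not given a domain size, and they regard this as a main
difference from MACE-style model finders such as that of \citet{CS03}. They
also warn that the search may enter a branch which has no finite model. This
leaves a basic question about the method: for which classes of formulae is the
depth-first search a decision procedure? The finite model property is
necessary. We show that it is far from sufficient, and we find the exact
boundary in two settings. Unless stated otherwise, the results concern fair
derivations with unrestricted blocking and with the range restriction $\rr$ of
Baumgartner and Schmidt, which creates terms only when they are needed.

The first contribution is a classification of the quantifier prefixes over
predicates and constants (Theorem~\ref{thm:prefix}). On the Ackermann class
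$\exists^*\forall\exists^*$ with equality, every eager equality-first search
halts, and the models it returns have size $2^{O(n\log n)}$ for clause sets of
size~$n$. Apart from the known case $\exists^*\forall^*$, there is no other
such prefix. The decisive example is an equality-free guarded Horn clause set
with prefix $\forall\forall\exists$. Without blocking it yields a model with
four elements. With any of the four blocking transformations of Baumgartner
and Schmidt, every equality-first search runs forever. An extension of the
example shows that termination is undecidable (Theorem~\ref{thm:undec}).

The second contribution concerns description logics with rules, an application
which Baumgartner and Schmidt illustrate by the rule
\[
\p{homeWorker}(x)\gets\p{work}(x,y)\land\p{live}(x,z)\land
\p{loc}(y,w)\land\p{loc}(z,w).
\]
We consider equality-free clause sets that cover $\mathcal{ALCHI}$ knowledge
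bases together with rules whose head atoms are unary or guarded. Termination
turns out to depend on the induced cycles in the rule bodies
(Theorem~\ref{thm:cycles}). If these have length at most four, as in the rule
above, every eager equality-first search halts. Cycles of any one greater
length suffice to defeat all equality-first strategies.

The third contribution removes the latter obstacle. We try the equation first
only if the merged element would be the value of at most $8m$ entries of the
function tables, where $m$ is the number of unary function symbols. With this
change, eager depth-first search halts for rule bodies of any shape
(Theorem~\ref{thm:load}). It thereby decides the equality-free unary negation
fragment of \citet{tCS13}.

The closest earlier work is that of \citet{ST14} on unrestricted blocking in
description logic tableaux. They prove that every open tableau has a finite
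open branch, and they obtain decision procedures by fair selection of branches
or by bounding their length. Reuse of existing elements as witnesses also
underlies the calculus of \citet{BT98}, which is complete for finite
satisfiability, and the optimization of \citet{MH08}. Our subject is the one
branch that depth-first search follows. The finite model property is already
known for the Ackermann and G\"odel classes \citep{BGG97}, the guarded fragment
\citep{Gr99} and the unary negation fragment \citep{tCS13}. The proofs of those
results choose the witnesses, whereas here the prover chooses them.

Two ingredients come from elsewhere. Redirecting an edge to a distant element
of the same type is the idea behind the coloured blocking used by
\citet{GIM18}. Using sunflowers to find elements that become distant after a
few others are deleted is familiar from \citet{ADK06}.

The paper is organized as follows. Section~\ref{sec:defs} recalls the
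transformations, and Section~\ref{sec:dfs} describes depth-first search.
Section~\ref{sec:ack} proves termination for one-variable clauses, and
Section~\ref{sec:trap} proves non-termination and undecidability.
Section~\ref{sec:prefix} combines these results. Rules are treated in
Section~\ref{sec:rules}, and the new ordering of cases in
Section~\ref{sec:load}.

\section{Basic Definitions}
\label{sec:defs}

Clauses are written $H_1\lor\dots\lor H_j\gets B_1\land\dots\land B_k$. A head
consisting of atoms separated by commas abbreviates one Horn clause for each
of these atoms. Clause sets are finite, and $|M|$ is the number of symbol
occurrences in~$M$. The signature of $M$ consists of its symbols, with one
constant added if there is none. Structures interpret $\approx$ as identity.

The following transformations are those of \citet{BS16}; the first goes back
to \citet{MB88}. To \emph{shield} a clause is to add $\dom(x)$ to its body for
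each of its variables $x$ that occurs in no non-equational body atom. The set
$\crr(M)$ consists of the shielded clauses of $M$ and the clauses
\[
\dom(f(x_1,\dots,x_n))\gets\dom(x_1)\land\dots\land\dom(x_n)
\]
for all function symbols $f$, including constants. The set $\rr(M)$ is
obtained from $M$ in five steps.
\begin{description}
\item[(1)] Add $\dom(c)$ for one constant $c$ of the signature.
\item[(2)] For each body atom $P(t_1,\dots,t_n)$ of $M$ and each non-variable
$t_i$, add $\dom(t_i)\gets P(s_1,\dots,s_n)$. Here $s_j$ is $t_j$ if this is a
variable, and a fresh variable otherwise.
\item[(3)] Shield all clauses. If there are equations in heads, write them with
a fresh predicate $\p{eq}$ and add $x\approx y\gets\p{eq}(x,y)$.
\item[(4)] Add $\dom(x_i)\gets P(x_1,\dots,x_n)$ for all $i$ and all
predicates $P$ other than $\approx$ and $\dom$.
\item[(5)] Add $\dom(x_i)\gets\dom(f(x_1,\dots,x_n))$ for all $i$ and $f$.
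\end{description}

A blocking transformation introduces a fresh predicate $\not\approx$, the
clause $\bot\gets x\approx y\land x\not\approx y$, and \emph{blocking clauses}
with head $x\approx y\lor x\not\approx y$. Their bodies are
\[
\begin{array}{ll@{\qquad}ll}
\udb: & \dom(x)\land\dom(y), & \upb: & P(x)\land P(y),\\
\sdb: & \p{sub}(x,y), & \spb: & \p{sub}(x,y)\land P(x)\land P(y),
\end{array}
\]
where $P$ ranges over the unary predicates of $M$. The two subterm variants
also add $\p{sub}(x,x)\gets\dom(x)$ and all clauses
\[
\p{sub}(x,f(x_1,\dots,x_n))\gets
\p{sub}(x,x_i)\land\dom(x)\land\dom(f(x_1,\dots,x_n)).
\]
We write $\rr\circ\udb$ for $\rr$ followed by $\udb$, and so on. Throughout,
$N$ denotes $\rr(M)$ or $\crr(M)$, possibly followed by one blocking
transformation.

We expand structures for the signature of $M$ by reading $\dom$ and $\p{sub}$
as universal, $\p{eq}$ as identity and $\not\approx$ as its complement. Every
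model of $M$ then becomes a model of~$N$.

We use the sunflower lemma of \citet{ER60}: among more than $r!\,(p-1)^r$
distinct sets of size at most $r$ there are $p$ sets whose pairwise
intersections are all the same.

\section{Depth-First BUMG}
\label{sec:dfs}

Let $B$ be a set of ground atoms. The structure $I(B)$ consists of the ground
terms modulo the congruence generated by the equations in $B$, and it satisfies
exactly the ground atoms entailed by $B$. The terms \emph{on} $B$ are the
subterms of its atoms. Their values in $I(B)$ are the \emph{elements of} $B$.

We recall a standard property of congruence closure. If $f(d_1,\dots,d_n)$ is
an element of $B$, then there is a term $f(t_1,\dots,t_n)$ on $B$ in which each
$t_i$ has value $d_i$. Every other element of $I(B)$ has the form
$f(d_1,\dots,d_n)$, with $n\geq0$, in exactly one way. Hence, if $I(B)$
falsifies a clause of $N$, it falsifies an instance in which the variables are
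replaced by terms on $B$.

A \emph{derivation} for $N$ is an ordered tree whose nodes are finite sets of
ground atoms, with root $\emptyset$. A node $B$ with $I(B)\models N$ is a leaf,
called a \emph{completion}. At any other node, a false instance of the kind
just described is chosen. The children are the sets $B\cup\{H\}$ for its head
atoms $H$, in some order. If the head is empty, the node is a \emph{closed}
leaf. All derivations are assumed to be \emph{fair}: if $B$ is the union of an
infinite branch, then $I(B)\models N$. This is an abstract description of
hyperresolution with splitting, ground equality reasoning and elimination of
satisfied instances.

\emph{Depth-first search} visits children from left to right. It stops at the
first completion, or when the tree is exhausted. A derivation is
\emph{equality-first} if the equation is the first child at every inference
with a blocking clause. Nothing is assumed about the order at other splits.

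The first proposition restates the completeness argument of \citet{BS16} in
the form needed here.

\begin{proposition}[Models from open branches]
\label{prop:model}
Let $B$ be a completion or the union of an infinite branch. Then $\dom$ holds
in $I(B)$ exactly for the elements of $B$. These elements form the domain of a
model of $M$ in which $B$ is true.
\end{proposition}

\begin{proof}
Let $D$ be the extension of $\dom$ in $I(B)$. It consists of elements of $B$.
For $\crr$ it is the whole of $I(B)$, and the reduct of $I(B)$ is a model
of~$M$.

Consider $\rr$. Equations and $\not\approx$-atoms put no new terms on a branch,
and the arguments of $\p{sub}$-atoms lie in $D$ by the clauses for $\p{sub}$.
Steps (4) and (5) therefore show that $D$ contains all elements of $B$.
Restrict $I(B)$ to $D$, replacing function values outside $D$ by the value of
$c$, and call the result $\A$. By Step~(5), a term whose value in $I(B)$ lies
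in $D$ has the same value in $\A$.

Suppose an assignment makes the body of a clause of $M$ true in $\A$. By
Step~(2), the arguments of the body atoms have their $I(B)$-values in $D$. So
the shielded body is true in $I(B)$, and hence so is some head atom. By
Step~(4) its arguments lie in $D$, so it is true in $\A$.

In both cases the terms on $B$ keep their values. Since $I(B)\models N$, the
$\p{eq}$-atoms of $B$ relate equal elements and its $\not\approx$-atoms relate
distinct ones. Thus $B$ is true in the model.
\end{proof}

Call a node \emph{viable} if it is true in some model of $M$. A viable node
other than a completion has a viable child, because this model satisfies the
chosen instance and its body. For satisfiable $M$, the \emph{greedy branch}
starts at the root and always passes to the leftmost viable child.

\begin{proposition}[Outcome of the search]
\label{prop:greedy}
If $M$ is unsatisfiable, depth-first search halts without a completion. If $M$
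is satisfiable, it halts iff the greedy branch is finite, and it then returns
the last node of that branch.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:model}, the subtree at a non-viable node contains no
completion and no infinite branch. By K\"onig's lemma it is finite, so the
search leaves it after finitely many steps.
\end{proof}

Next we define eagerness for $\udb$. A node $B$ is \emph{settled} if $I(B)$
satisfies $\dom(s)$ and $s\approx t\lor s\not\approx t$ for all terms $s,t$
on~$B$. A derivation is \emph{eager} if the instance chosen at any unsettled
node is a blocking instance, has an empty head, or has a head $\dom(t)$ with
$t$ already on the node. In other words, new terms are compared with all
others before anything else is done. The order of the comparisons is free.

An instance of this kind is available at every unsettled node, and only
finitely many can be used in succession. Hence fair eager derivations exist,
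and their infinite branches contain infinitely many settled nodes. The root
and all completions are settled.

\begin{proposition}[Bounded branches are finite]
\label{prop:bounded}
Suppose the settled nodes on the greedy branch of an eager derivation have a
bounded number of elements. Then this branch is finite.
\end{proposition}

\begin{proof}
Take such a node with the most elements, and a set $T$ of terms representing
them. They are separated by $\not\approx$-atoms and so remain distinct. At
every later settled node, each term is therefore equal to one in $T$. There
are finitely many clause instances over $T$, and an instance that has been
used stays true. Hence there are finitely many settled nodes on the branch.
\end{proof}

\section{Termination for One-Variable Clauses}
\label{sec:ack}

A clause set is \emph{flat} if each of its terms is a constant, a variable or
of the form $f(x)$, and a clause containing $f(x)$ has no variable other
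than~$x$. Let $f_1,\dots,f_m$ be its unary function symbols. We assume
$m\geq1$, since otherwise Proposition~\ref{prop:bounded} applies at once.

\subsection{Replacing an Element}
\label{sec:replace}

All our termination proofs use the following setting. Let $M$ be flat and
satisfiable, and fix an eager derivation for $\rr\circ\udb$ or
$\crr\circ\udb$. Fix a settled node $B^*$ on its greedy branch, and a model
$\A$ of $M$ in which $B^*$ is true. Let $K$ be the set of values of the
constants in $\A$. Let $D$ consist of $K$ and the values of the terms on $B^*$,
and put $n=|D\setminus K|$.

Distinct elements of $B^*$ have distinct values in $\A$. By
Propositions~\ref{prop:greedy} and~\ref{prop:bounded}, it therefore suffices to
bound $n$ in terms of $M$. We may assume $n\geq|K|$, so that $|D|\leq2n$.

An element $b\in D\setminus K$ is \emph{born} at the first inference that puts
a term with value $b$ on the branch. This inference leads from a settled node
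$B_b$ to a child $B_b'$. By flatness, every term it introduces is a constant
or has the form $f(s)$, for one fixed term $s$ on $B_b$. The value of $s$ is
the \emph{parent} of $b$. It lies in $D$ and differs from $b$.

Let $b'\in D\setminus K$ be a different element, born no later than $b$. We say
that $b$ \emph{can be replaced by} $b'$ if $M$ has a model $\A'$ with two
properties: $B_b'$ is true in $\A'$, and the terms on $B_b'$ have the same
values as in $\A$, except that the value $b$ becomes $b'$.

\begin{proposition}[Replacement]
\label{prop:replace}
Suppose $b$ can be replaced by $b'$. Consider the first blocking inference on
the greedy branch whose two terms have the values $b$ and $b'$ in $\A$. It
occurs before $B^*$, and its first child is not the equation. In particular,
no replacement is possible in an equality-first derivation.
\end{proposition}

\begin{proof}
No term on $B_b$ has value $b$, and the next settled node contains a
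$\not\approx$-atom on terms with values $b$ and $b'$. So the inference lies
between $B_b'$ and that node. In this interval only $\dom$-atoms, equations and
$\not\approx$-atoms on terms of $B_b'$ are added. All of them are true in $\A$.
Those added before the inference are also true in $\A'$, since none of them
separates $b$ from $b'$. Thus $\A'$ shows that the child with the equation is
viable. That child is not on the greedy branch, because the equation is false
in~$\A$. Hence it is not the first child.
\end{proof}

\subsection{The Ackermann Class}

Skolemizing a sentence with prefix $\exists^*\forall\exists^*$ over predicates
and constants gives a flat set in which each clause has at most one variable.

\begin{theorem}[Termination for the Ackermann class]
\label{thm:ack}
Let $M$ be a flat set of clauses with at most one variable each, possibly with
equality. Depth-first search halts on every eager equality-first derivation
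for $\rr\circ\udb$ or $\crr\circ\udb$. If $M$ is satisfiable, the model
returned has $2^{O(|M|\log|M|)}$ elements.
\end{theorem}

\begin{proof}
The \emph{star} of an element $d$ of $\A$ is the tuple
$\sigma(d)=(d,f_1(d),\dots,f_m(d))$. Evaluated at $d$, an atom of $M$ speaks
only about entries of $\sigma(d)$ and elements of $K$.

Call $b\in D\setminus K$ \emph{light} if it occurs in at most $4(m+1)$ of the
stars $\sigma(d)$ with $d\in D$. These stars have at most $2n(m+1)$ entries in
total, so at least $n/2$ elements are light. If $b$ has parent $a$, the
\emph{kind} of $b$ records the positions of $b$ in $\sigma(a)$ and the atoms of
$M$ that are true at $a$. There are at most $2^{|M|+m}$ kinds. Distinct
elements of the same kind have distinct parents. Put
\[
p=(m+1)\bigl(|K|+4(m+1)^2\bigr)+1,
\]
and suppose that $n/2>2^{|M|+m}(m+1)!\,p^{m+1}$. We construct a replacement,
contradicting Proposition~\ref{prop:replace}. This proves the stated bound.

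\emph{Choice of the elements.}
View stars as sets of pairs (position, entry). The sunflower lemma gives $p$
light elements of one kind such that, at each position, the stars of their
parents either all agree or are pairwise different. Call these positions
\emph{common} and \emph{private}, respectively. The positions recorded in the
kind are private.

Let $b'$ be born first among the $p$ elements, and let $a'$ be its parent. Let
$W$ consist of $K$ and all entries of those stars $\sigma(d)$, $d\in D$, that
contain $b'$. Then $|W|\leq|K|+4(m+1)^2$. At most $(m+1)|W|<p$ of the chosen
stars have an element of $W$ at a private position. So one of the $p$ elements,
say $b$ with parent $a$, has no private entry of $\sigma(a)$ in $W$.

In particular $b'$ is not a private entry of $\sigma(a)$. It is not a common
entry either, because it occurs in $\sigma(a')$ at private positions only. Let
$\sigma'$ be $\sigma(a)$ with $b'$ in place of $b$. Then $\sigma'$ and
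$\sigma(a)$ satisfy the same equations among their entries and the constants.

\emph{Changing one star.}
Restrict the relations of $\A$ to the entries of the stars $\sigma(d)$,
$d\in D$. Keep the function values on $D$, except that $a$ receives the star
$\sigma'$. We arrange that every non-equational atom $\alpha$ of $M$ keeps its
truth value at $a$. There are three cases.
\begin{enumerate}[(i)]
\item If $\alpha$ uses no position of $b$, it denotes the same fact as before.
\item Suppose $\alpha$ uses a position of $b$ and no private position other
than those of $b$. It now denotes the fact that it denotes at $a'$. This has
the required truth value, as $b$ and $b'$ have the same kind.
\item Otherwise $\alpha$ now denotes a fact containing both $b'$ and an element
outside $W$. Give this fact the truth value that $\A$ gives to the fact with
$b$ in place of $b'$.
\end{enumerate}
By the definition of $W$, the facts changed in (iii) are not denoted by any
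atom of $M$ at any other $d\in D$, nor do they arise in (i) or (ii). So every
atom of $M$ keeps its truth value at every $d\in D$. Facts containing at most
one element outside $K$ are unchanged.

\emph{Completing the structure.}
Each element $u$ still lacking function values is a copy of an element
$\bar u\notin K$ of $\A$, with the same facts over $K$; initially $\bar u=u$.
Give $u$ a copy of the star $\sigma(\bar u)$, using fresh elements for the
entries outside $K\cup\{\bar u\}$. Copy all facts over this star and $K$. No
existing fact changes, and the clauses hold at $u$. Repeating this step gives
in the limit a model $\A'$ of $M$.

Only table entries with value $b$ were altered on $D$, so the terms on $B_b'$
have the required values. The equations and $\not\approx$-atoms of $B_b'$
concern terms on $B_b$ and remain true. Its other atoms, apart from
$\dom$-atoms, are atoms of $M$ evaluated at elements of $D$. They too remain
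true. Hence $b$ can be replaced by $b'$.
\end{proof}

\section{Non-Termination}
\label{sec:trap}

The clause sets in this section always offer the prover exactly one consistent
merge. Making that merge creates the next one.

\subsection{Forced Sequences}

Call $M$ \emph{plain} if it is Horn and equality-free, every variable of a
clause occurs in its body, and all arguments of body atoms are variables. Then
only Steps (1), (4) and (5) of $\rr$ have an effect. If $E$ is a set of ground
equations and $M\cup E$ is satisfiable, let $J(E)$ be the least model of
$\rr(M)$ on the ground terms modulo $E$. Its elements in $\dom$ are called
\emph{active}.

A finite or infinite sequence of ground equations is \emph{forced} by $M$ if
every finite initial segment $E$, including the empty one, satisfies the
following.
\begin{enumerate}[(a)]
\item $M\cup E$ is satisfiable, and $J(E)$ has finitely many active elements.
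\item If $E$ is followed by $t\approx s$, then $t$ and $s$ denote distinct
active elements of $J(E)$.
\item Equating any other pair of distinct active elements of $J(E)$ is
inconsistent with $M\cup E$.
\end{enumerate}

\begin{proposition}[Following a forced sequence]
\label{prop:forced}
Suppose a plain set $M$ forces a sequence. In every equality-first derivation
for $\rr\circ\udb$, eager or not, depth-first search halts iff the sequence is
finite. If it is, and $E$ is the whole sequence, the elements returned are the
active elements of $J(E)$.

The same holds for $\sdb$, $\upb$ and $\spb$ if in (b) the term $s$ is always a
subterm of $t$, and $s$ and $t$ satisfy a common unary predicate of $M$ in
$J(E)$.
\end{proposition}

\begin{proof}
Let $B$ be on the greedy branch. By induction, every model of $M$ that
satisfies the equations of $B$ satisfies all of $B$. For atoms derived by Horn
clauses this is clear, and a $\not\approx$-atom is added only when the
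corresponding equation is not viable. So a blocking inference at $B$ adds its
equation iff that equation is consistent with $M$ and the equations of $B$.

Suppose the equations of $B$ generate the same congruence as an initial segment
$E$. The $\dom$-atoms of $B$ and its atoms with predicates of $M$ are true in
$J(E)$. Hence all terms on $B$ denote active elements. By (c), the next
equation added on the branch is, modulo $E$, the next equation of the sequence.
By (a), only finitely many atoms can be added while $E$ stays the same. Thus
the branch is finite if the sequence is.

Suppose now that $B$ is a completion. Then $I(B)$ satisfies all atoms of
$J(E)$. If $E$ were followed by $t\approx s$, a blocking clause would apply to
$s$ and $t$, and $I(B)$ would satisfy $s\not\approx t$. By the first paragraph,
$M\cup E\cup\{t\approx s\}$ would be unsatisfiable, contrary to (a). So $E$ is
the whole sequence.
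\end{proof}

In our sequences the left-hand sides are pairwise different, and none occurs
in a right-hand side or as a proper subterm of a left-hand side. Read from left
to right, each initial segment is therefore a convergent rewrite system in
which both sides of the next equation are irreducible. This gives the
distinctness required in (b).

\subsection{A Guarded Horn Clause Set}

Let $T$ consist of the facts $\p{Zero}(c)$, $\p{Pos}(d)$, $\p S(c,d)$,
$\p H(c,d)$ and the following clauses.
\begin{align}
\p S(f(x,y),x),\ \p F(f(x,y),y),\ \p H(f(x,y),y)
  &\gets\p H(x,y)\land\p{Pos}(x) \label{eq:step}\\
\p S(y,f(x,y)),\ \p{Pos}(f(x,y)),\ \p H(y,f(x,y))
  &\gets\p H(x,y)\land\p{Zero}(x) \label{eq:turn}
\end{align}
\begin{gather}
\p L(x,y)\gets\p S(x,y)\qquad
\p L(x,y)\gets\p F(x,y)\qquad
\p U(x)\gets\p L(x,y) \notag\\
\bot\gets\p L(x,y)\land\p L(y,x)\qquad
\bot\gets\p S(x,y)\land\p F(x,y) \label{eq:bot}
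\end{gather}
One may read $\p S$ as successor, $\p F$ as `far below' and $\p L$ as `below'.
The predicate $\p H$ marks the pairs visited by a sweep from the newest element
down to zero.

The clauses have at most two variables. They are \emph{guarded}: in each
non-ground clause, some function-free body atom and every non-constant
functional term contain all the variables \citep{GdN99}. Moreover, $T$ is the
Skolem form of a $\forall\forall\exists$ sentence with constants.

\begin{theorem}[Blocking can destroy termination]
\label{thm:trap}
Every derivation for $\rr(T)$ ends in a completion with four elements. If any
of $\udb$, $\sdb$, $\upb$, $\spb$ is applied to $\rr(T)$, depth-first search
diverges on every equality-first derivation.
\end{theorem}

\begin{proof}
Put $a_0=c$, $a_1=d$ and $a_{n+1}=f(a_0,a_n)$ for $n\geq1$. For $1\leq i<n$,
let equation $(i,n)$ be $f(a_i,a_n)\approx a_{i-1}$. Order the equations by
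increasing $n$, and for equal $n$ by decreasing $i$. We show that $T$ forces
this sequence.

The set $T$ and all the equations hold in the natural numbers, under the
following interpretation. We let $c=0$ and $d=1$, and give $\p{Zero}$,
$\p{Pos}$ and $\p S$ their usual meanings. Both $\p H$ and $\p L$ are $<$,
$\p F(j,k)$ means $j+2\leq k$, and $\p U$ is universal. Finally $f(0,k)=k+1$,
and $f(j,k)=j-1$ for $j>0$.

Let $E$ consist of the equations before $(i,n)$, and put $t=f(a_i,a_n)$. Call a
pair $j<k\leq n$ \emph{visited} if $k<n$ or $j\geq i$. We claim that the active
elements of $J(E)$ are $a_0,\dots,a_n$ and $t$, and that its atoms are the
following, together with the resulting atoms for $\p L$, $\p U$ and $\dom$:
\begin{itemize}
\item $\p{Zero}(a_0)$, and $\p{Pos}(a_j)$ for $1\leq j\leq n$;
\item for each visited pair, $\p H(a_j,a_k)$, together with $\p S(a_j,a_k)$ if
$k=j+1$ and $\p F(a_j,a_k)$ otherwise;
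\item $\p S(t,a_i)$, $\p F(t,a_n)$ and $\p H(t,a_n)$.
\end{itemize}
These atoms are closed under the clauses modulo $E$, because $t$ satisfies
neither $\p{Zero}$ nor $\p{Pos}$. They are derivable by induction. For $(1,2)$,
apply \eqref{eq:turn} and then \eqref{eq:step}. Adding equation $(i,n)$ makes
the pair $(i-1,n)$ visited. If $i>1$, clause \eqref{eq:step} then creates
$f(a_{i-1},a_n)$. If $i=1$, clause \eqref{eq:turn} creates $a_{n+1}$ and
\eqref{eq:step} creates $f(a_n,a_{n+1})$. This proves the claim, and hence (a)
and (b).

For (c), we check that every other identification violates \eqref{eq:bot}.
\begin{itemize}
\item For a visited pair, $a_j\approx a_k$ contradicts $\p L(a_j,a_k)$.
\item For $j<i$, the equation $a_j\approx a_n$ contradicts $\p L(a_j,a_{n-1})$
and $\p L(a_{n-1},a_n)$.
\item The equation $t\approx a_i$ contradicts $\p L(t,a_i)$. For $j>i$, the
equation $t\approx a_j$ contradicts $\p L(t,a_i)$ and $\p L(a_i,a_j)$.
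\item For $j\leq i-2$, the equation $t\approx a_j$ contradicts $\p S(t,a_i)$
and $\p F(a_j,a_i)$.
\end{itemize}
The term $a_{i-1}$ is a subterm of $t$, and both satisfy $\p U$. So
Proposition~\ref{prop:forced} applies to all four transformations. Without
blocking, the derivation computes the atoms of $J(\emptyset)$, whose active
elements are $a_0,a_1,a_2$ and $f(a_1,a_2)$.
\end{proof}

Every node on the greedy branch here has a finite model: for its equations $E$,
restrict $J(E)$ to the active elements as in Proposition~\ref{prop:model}. The
search thus diverges although a finite model remains available at all times.

A related effect occurs with $\crr$, for a natural order of term creation.
Consider the clauses
\[
\p R(x,f(x,y))\qquad\p R(y,f(x,y))\qquad\bot\gets\p R(x,y)\land\p R(y,x).
\]
They hold in the seven-vertex tournament in which any two vertices have a
common successor \citep{Er63}. Number the elements $a_0,a_1,\dots$ in order of
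creation. Suppose an eager equality-first derivation for $\crr\circ\udb$
introduces all values of $f$ on $a_0,\dots,a_n$ before any that involves
$a_{n+1}$. Inductively, $\p R(a_i,a_j)$ is entailed for $i<j\leq n$. So none of
the terms $f(a_i,a_n)$ and $f(a_n,a_i)$, $i\leq n$, can be merged with
$a_0,\dots,a_n$. They can all be merged with each other, as the natural numbers
with $<$ and $f(i,j)=\max(i,j)+1$ show. They therefore become $a_{n+1}$, and
the greedy branch is infinite.

\subsection{Undecidability}

We use deterministic machines with two counters, both initially zero. Each
non-halting state $Q$ has one instruction. It may swap the counters and go to
$Q'$, or increment the first counter and go to $Q'$. It may also test the first
counter, going to $Q'$ if this is zero, and otherwise decrementing it and going
to $Q''$.

A machine is \emph{bounded} if its run visits finitely many configurations.
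Boundedness is undecidable. Indeed, two counters simulate any number of
counters \citep{Mi67}, and a machine that counts its own steps is bounded iff
it halts.

\begin{theorem}[Undecidability of termination]
\label{thm:undec}
From a two-counter machine $P$ one can compute an equality-free set $T_P$ of
guarded Horn clauses in two variables with these properties.
\begin{enumerate}[(i)]
\item Every derivation for $\rr(T_P)$ ends in a completion with at most three
elements.
\item In every equality-first derivation for $\rr\circ\udb$ on $T_P$,
depth-first search halts iff $P$ is bounded.
\item If it halts, the number of elements returned exceeds every counter value
in the run.
\end{enumerate}
Hence termination is undecidable on these sets, and no computable function of
$|T_P|$ bounds the size of the models returned.
\end{theorem}

\begin{proof}
Take $T$ and add $\p{Want}(y)$ to the body of \eqref{eq:turn}. Use the states
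as binary predicates. Add the facts $\p{Done}(c)$ and $Q_0(c,c)$, where $Q_0$
is the initial state, and the clauses
\[
\p{Done}(y)\gets\p H(x,y)\land\p{Zero}(x)\qquad
\p{Ready}(x)\gets\p S(x,y)\land\p{Done}(x)\land\p{Done}(y).
\]
For each state $Q$, add the clauses for its instruction, with a fresh symbol
$g_Q$.
\begin{align*}
&\text{Swap:} & Q'(y,x)&\gets Q(x,y)\land\p{Done}(x)\\
&\text{Increment:} & \p{Want}(x)&\gets Q(x,y)\land\p{Done}(x)\\
&& \p S(x,g_Q(x,y)),\ Q'(g_Q(x,y),y)&\gets Q(x,y)\land\p{Ready}(x)\\
&\text{Test:} & Q'(x,y)&\gets Q(x,y)\land\p{Zero}(x)\\
&& \p S(g_Q(x,y),x),\ Q''(g_Q(x,y),y)&\gets Q(x,y)\land\p{Pos}(x)
\end{align*}
The resulting set $T_P$ is plain. Extend the model on the natural numbers by
making all new predicates universal. Let $g_Q(i,j)$ be $i+1$ for an increment
and $\max(i-1,0)$ for a test. This gives a model of $T_P$ and of all equations
used below.

We construct a forced sequence by induction. After each initial segment $E$,
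the active elements of $J(E)$ are $a_0,\dots,a_n$, for some $n\geq1$, and at
most one further element $t$. This element satisfies none of $\p{Zero}$,
$\p{Pos}$, $\p{Done}$, $\p{Ready}$ and $\p{Want}$, so it creates no terms. The
state atoms over $a_0,\dots,a_n$ describe an initial part of the run, and
$\p{Want}(a_n)$ is false. One of three situations holds.
\begin{description}
\item[Sweep.] The element $t$ and the atoms in the predicates of $T$ are as
before some equation $(i,n)$ in the proof of Theorem~\ref{thm:trap}. The
elements $a_0,\dots,a_{n-1}$ satisfy $\p{Done}$, but $a_n$ does not. The last
configuration increments the value $n-1$ and waits for $\p{Ready}(a_{n-1})$.
The next equation is $(i,n)$.
\item[Move.] All pairs $j<k\leq n$ are visited, and all $a_j$ satisfy
$\p{Done}$. The last configuration $Q(a_i,a_j)$ has created $t=g_Q(a_i,a_j)$,
with $\p S(a_i,t)$ and $i<n$, or with $\p S(t,a_i)$ and $i>0$. The next
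equation is $t\approx a_{i+1}$ or $t\approx a_{i-1}$, respectively.
\item[End.] All pairs are visited, there is no $t$, and the run has halted or
repeated a configuration. The sequence ends.
\end{description}

Initially, and after the equation of a move, the clauses follow the run through
swaps and successful zero tests. If the run halts or repeats a configuration,
we are at the end. If it reaches a decrement, or an increment of a value below
$n$, we obtain a move. If it reaches an increment of $n$, then $\p{Want}(a_n)$
is derived, $a_{n+1}$ is created, and a sweep begins. A sweep proceeds as in
Theorem~\ref{thm:trap}. Its last equation derives $\p{Done}$ for the newest
element. This releases the waiting increment and gives a move. The description
is thus maintained.

Condition (c) was checked for sweeps in Theorem~\ref{thm:trap}. In the other
situations, any two of the $a_j$ are related by $\p L$. In a move, a wrong
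choice for $t$ makes its $\p S$-atom a loop, the reverse of an $\p L$-atom, or
parallel to an $\p F$-atom. Each of these violates \eqref{eq:bot}.

The sequence is therefore forced. Each sweep is finite and each move comes from
a new configuration, so the sequence is finite iff $P$ is bounded.
Proposition~\ref{prop:forced} gives (ii) and (iii). For $E=\emptyset$ we have
$n=1$ and are in a move or at the end, which gives (i). Finally, a computable
bound on the models returned would bound the counters of bounded machines, and
so would decide boundedness.
\end{proof}

Both theorems also apply to sentences of the guarded fragment with three
variables and constants. Use different function symbols in \eqref{eq:step} and
\eqref{eq:turn}. For each term $g(x,y)$ in a head, add a head atom
$W_g(x,y,g(x,y))$ with a fresh predicate. This supplies a guard for each
existential quantifier and does not affect the proofs.

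\section{Classification of Prefix Classes}
\label{sec:prefix}

For a quantifier prefix $\Pi$, consider the prenex sentences over predicates,
constants and equality whose prefix is a subsequence of $\Pi$. Let $[\Pi]$ be
the class of their clausal forms under standard Skolemization.

\begin{theorem}[Dichotomy for prefixes]
\label{thm:prefix}
Let $\Pi$ be a quantifier prefix.
\begin{enumerate}[(i)]
\item If $\Pi$ has the form $\exists^*\forall^*$ or
$\exists^*\forall\exists^*$, depth-first search halts on every eager
equality-first derivation for $\rr\circ\udb$ on any set in $[\Pi]$.
\item Otherwise $[\Pi]$ contains an equality-free Horn set on which it diverges
for every equality-first derivation for $\rr\circ\udb$. If
$\forall\forall\exists$ is a subsequence of $\Pi$, this set can be chosen to
have a finite model.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\exists^*\forall^*$, all terms on a branch are constants and
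Proposition~\ref{prop:bounded} applies; this case is due to \citet{BS16}. For
$\exists^*\forall\exists^*$, use Theorem~\ref{thm:ack}.

Any other prefix has two universal quantifiers, and an existential quantifier
that follows a universal one. It therefore contains $\forall\forall\exists$ or
$\forall\exists\forall$ as a subsequence. In the first case use
Theorem~\ref{thm:trap}. In the second use the classical infinity axiom
\[
\p R(x,f(x))\qquad\p R(x,z)\gets\p R(f(x),z)\qquad\bot\gets\p R(x,x).
\]
It holds in the natural numbers. It entails $\p R(x,f^k(x))$ for all $k\geq1$,
and so has no finite model. By Propositions~\ref{prop:model}
and~\ref{prop:greedy} the search diverges.
\end{proof}

The prefixes in (i) are exactly those for which satisfiability \emph{with
equality} is decidable \citep{Go84,BGG97}. The sets in (ii) contain no
equality, but the search itself supplies the equations needed to build a grid.

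\section{Description Logics with Rules}
\label{sec:rules}

A \emph{rule} is a clause with at least two variables and no constants or
function symbols, such that each head atom has at most one variable or has all
its variables in one body atom. Its \emph{graph} has the variables as vertices.
Two variables are adjacent if they occur together in a body atom.

A \emph{rule set} is a flat, equality-free clause set consisting of ground
clauses, constant-free clauses with one variable, and rules. It is
\emph{simple} if no clause contains two different unary function symbols.

The usual clausal forms of $\mathcal{ALCHI}$ knowledge bases are simple rule
sets. An existential restriction gives one-variable clauses with one Skolem
function. Universal restrictions and role inclusions give rules whose graph is
an edge. One may add the negation of any constant-free Boolean conjunctive
query, or the home worker rule of the introduction, whose graph is a cycle of
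length four.

\subsection{Replacement in Rule Sets}
\label{sec:surgery}

We return to the setting of Section~\ref{sec:replace}, with a rule set $M$.
Partition the unary function symbols into \emph{groups}, so that the symbols of
any one clause lie in one group.

We choose a particular model $\A$, with the elements and functions of $I(B^*)$.
The \emph{bags} are the set $K$ and the sets $\{u\}\cup\{f(u):f\in G\}$, for all
elements $u$ and groups $G$. Take any model $\A_0$ of $M$ in which $B^*$ is
true. Evaluation of terms maps $I(B^*)$ into $\A_0$. Let a fact be true in $\A$
iff its arguments lie in a common bag and its image is true in $\A_0$.

This is a model of $M$. All atoms in an instance of a ground or one-variable
clause lie in one bag. If the body of a rule is true in $\A$, each of its head
atoms lies in a bag, and one of them has a true image. By the same
observations and induction along the branch, every atom of $B^*$ with a
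predicate of $M$ lies in a bag. So $B^*$ is true in $\A$.

Let $\Gamma$ be the graph on $\A$ in which distinct elements are adjacent if
they share a bag. For a node $B$, the \emph{load} of an element $u$ of $I(B)$
is the number of pairs $(f,v)$ with $f(v)=u$. At $B^*$, if $u\in D$ then all
these $v$ lie in $D$. Hence
\begin{equation}
\label{eq:load}
\sum_{u\in D}\mathrm{load}(u)\leq m|D|\leq2mn.
\end{equation}

Let $Z$ be a finite set of elements. A \emph{$Z$-pattern} consists of a rule of
$M$, a set $V$ of its variables, and a partial map from $V$ to $Z\cup\{*\}$. An
assignment to $V$ is \emph{violating} if, among the atoms of the rule with all
variables in $V$, it makes the body atoms true and the head atoms false. An
element $b$ \emph{matches} the pattern if the partial map, with $b$ for $*$,
extends to a violating assignment in $\A$.

The \emph{$Z$-type} of $b$ records the $Z$-patterns it matches and the true
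facts $P(b,\dots,b)$. If rules have at most $k$ variables, there are at most
$2^{|M|(1+(|Z|+3)^k)}$ such types.

\begin{proposition}[Replacement by a distant element]
\label{prop:surgery}
Let $\ell\geq3$, and suppose no graph of a rule of $M$ has an induced cycle
longer than $\ell$. Let $b,b'\in D\setminus K$ be distinct, with $b'$ born no
later than $b$. Let $a$ be the parent of $b$, let $G$ be the group used at the
birth of $b$, and let $S$ be the bag of $a$ and $G$. Suppose there is a finite
set $Z$, disjoint from $S\cup\{b'\}$, such that
\begin{enumerate}[(i)]
\item the distance from $S$ to $b'$ in $\Gamma-Z$ is at least $\ell$, and
\item $b$ and $b'$ have the same $Z$-type.
\end{enumerate}
Then $b$ can be replaced by $b'$.
\end{proposition}

\begin{proof}
Put $S_0=S\setminus\{b\}$ and $S'=S_0\cup\{b'\}$. Obtain $\A'$ from $\A$ by
setting $f(a)=b'$ for all $f\in G$ with $f(a)=b$, and by adding a copy of each
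true fact over $S$ with $b'$ in place of $b$.

By (i), $b'$ shares no bag with an element of $S$. Together with (ii), this
shows that the facts of $\A'$ over $S'$ correspond exactly to those of $\A$
over $S$. It also shows that each new fact contains both $b'$ and an element of
$S_0$, so facts within old bags are unchanged. Consequently the ground and
one-variable clauses hold in $\A'$, the node $B_b'$ is true in $\A'$, and its
terms have the required values.

Suppose an assignment $\mu$ violates a rule in $\A'$. We turn it into a
violation in~$\A$.

\emph{Heights.}
Let $X$ be the set of variables that $\mu$ sends into $Z$. Delete $X$ from the
graph of the rule. Call a remaining edge \emph{crossing} if $\mu$ sends one end
into $S_0$ and the other to $b'$. Give it weight $+1$ in this direction and
$-1$ in the opposite direction. Give all other edges weight $0$. Each edge lies
in a body atom that is true in $\A'$, so the ends of a non-crossing edge have
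values that are equal or adjacent in $\Gamma-Z$.

We claim that every cycle has weight $0$. A chord splits a cycle into two
shorter ones whose weights add up to its weight. It therefore suffices to treat
induced cycles, which have at most $\ell$ edges. If such a cycle had non-zero
weight, some crossing would be followed, going round the cycle, by a crossing
in the same direction, possibly itself. The segment between the two consists of
at most $\ell-1$ non-crossing edges. Its image joins $b'$ to $S_0$ in
$\Gamma-Z$, contrary to~(i).

We can thus give the variables outside $X$ heights in $\{0,\dots,h\}$, for some
$h$, such that the weight of each edge is the difference of the heights of its
ends.

\emph{Removing the crossings.}
Let $V_j$ consist of $X$ and the variables of height at least $j$. By downward
induction we construct a violating assignment $\nu_j$ to $V_j$ in $\A$ that
agrees with $\mu$ on $X$ and on the variables of height $j$.

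The variables of any one atom are pairwise adjacent. If they all lie in $X$ or
have height $j$, no two of them form a crossing edge. The atom then has the
same truth value under $\mu$ in $\A$ and $\A'$. In particular, we can take for
$\nu_h$ the restriction of $\mu$.

Suppose $\nu_{j+1}$ is given. By (ii), there is a violating assignment $\nu'$
to $V_{j+1}$ that agrees with it on $X$ and sends to $b$ every variable that
$\nu_{j+1}$ sends to $b'$. Let $\nu_j$ extend $\nu'$ by the values of $\mu$ at
height $j$.

Only atoms with a variable of height $j$ and a variable of greater height
remain to be checked. The variables of such an atom lie in a body atom that
contains a crossing edge. Under $\mu$, this body atom is a new fact over $S'$.
So the atom has no variable in $X$. Its variables of height $j$ are sent into
$S_0$, and its other variables have height $j+1$ and are sent to $b'$. Under
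$\nu_j$ it denotes the corresponding fact over $S$, which has the same truth
value.

Hence $\nu_0$ violates the rule in $\A$, a contradiction.
\end{proof}

\subsection{Short Cycles}

\begin{proposition}[Termination for short cycles]
\label{prop:short}
Let $M$ be a simple rule set whose rule graphs have no induced cycle of length
five or more. Depth-first search halts on every eager equality-first derivation
for $\rr\circ\udb$ or $\crr\circ\udb$.
\end{proposition}

\begin{proof}
Use singleton groups, so that the bags other than $K$ are the sets
$\{u,f(u)\}$. For some $f$, at least $n/m$ elements $b$ are born as $f(a)$,
where $a$ is the parent. These parents are distinct. By \eqref{eq:load}, the
numbers $\mathrm{load}(a)+\mathrm{load}(b)$ sum to at most $4mn$. So at least
$n/(2m)$ of them are at most $8m^2$. Keep only the corresponding elements $b$.

Let $U_b$ consist of $a$, $b$ and their neighbours in $\Gamma$. Let $U_b^+$
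consist of $U_b$ and its images under $f_1,\dots,f_m$. Then
\[
|U_b^+|\leq r:=(m+1)(2+2m+8m^2+|K|).
\]
As $b\in U_b^+$, at most $r$ elements give the same set. For any given $p\geq2$
and sufficiently large $n$, the sunflower lemma thus yields $p$ elements whose
sets $U_b^+$ meet pairwise in one set $Z_0$. Put $Z=Z_0\cup K$, so that
$|Z|\leq r+|K|$.

Discard the at most $2|Z|$ elements for which $a$ or $b$ lies in $Z$. The
number of $Z$-types is bounded in terms of $M$. For a suitable $p$ depending
only on $M$, two remaining elements $b'$ and $b$ therefore have the same
$Z$-type. Let $b'$ be the earlier one.

A path of at most three edges from $\{a,b\}$ to $b'$ in $\Gamma-Z$ would
contain vertices $u\in U_b$ and $u'\in U_{b'}$ that are equal or adjacent. They
are outside $K$, so they are equal or one is a function value of the other.
Then one of them lies in $U_b^+\cap U_{b'}^+\subseteq Z$, which is impossible.

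Proposition~\ref{prop:surgery} now applies with $\ell=4$ and contradicts
Proposition~\ref{prop:replace}. Hence $n$ is bounded.
\end{proof}

\subsection{Long Cycles}

With cycles of length five, the sweep of Theorem~\ref{thm:trap} can be carried
out by unary functions. A visited pair is represented by a \emph{cell}, with
edges $\p P$ and $\p Q$ to its two members.

\begin{proposition}[Non-termination for long cycles]
\label{prop:long}
For every $\ell\geq5$ there is a simple Horn rule set in which each rule graph
is an edge or a cycle of length $\ell$, and on which depth-first search
diverges for every equality-first derivation for $\rr\circ\udb$.
\end{proposition}

\begin{proof}
Take the facts $\p{Cell}(e)$, $\p P(e,v_0)$, $\p Q(e,v_1)$, $\p{Zero}(v_0)$ and
$\p{Pos}(v_1)$, where $e,v_0,v_1$ are constants, and the following clauses.
\begin{gather*}
\p{Node}(y)\gets\p P(x,y)\qquad\p{Node}(y)\gets\p Q(x,y)\qquad
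\p{Cell}(x)\gets\p{New}(x)\\
\bot\gets\p{Cell}(x)\land\p{Node}(x)\qquad\bot\gets\p P(x,y)\land\p Q(x,y)\\
\p{GoDown}(x)\gets\p P(x,y)\land\p{Pos}(y)\qquad
\p{GoUp}(x)\gets\p P(x,y)\land\p{Zero}(y)\\
\p{Down}(x,h(x)),\ \p{Far}(h(x)),\ \p{New}(h(x))\gets\p{GoDown}(x)\\
\p{Up}(x,h(x)),\ \p{Top}(h(x)),\ \p{New}(h(x))\gets\p{GoUp}(x)\\
\p Q(x,q(x))\gets\p{New}(x)\qquad\p{Pos}(q(x))\gets\p{Top}(x)\\
\p{Ask}(x)\gets\p{New}(x)\land\p Q(x,y)\land\p{Pos}(y)\qquad
\p P(x,p(x))\gets\p{Ask}(x)
\end{gather*}
For $X,Y\in\{\p P,\p Q\}$ we use three abbreviations:
\begin{align*}
Xx=Yy&\quad\text{for}\quad X(x,u)\land Y(y,u),\\
Xx<Yy&\quad\text{for}\quad X(x,u)\land\p P(w,u)\land\p Q(w,v)\land Y(y,v),\\
Xx\ll Yy&\quad\text{for}\quad
X(x,u)\land\p P(w,u)\land\p{Far}(w)\land\p Q(w,v)\land Y(y,v).
\end{align*}
Add the \emph{constraints} $\bot\gets\p{Down}(x,y)\land\beta$, for $\beta$
among
\[
\p Px=\p Py,\quad\p Px<\p Py,\quad\p Py\ll\p Px,\quad
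\p Qy<\p Qx,\quad\p Qy<\p Px,
\]
and $\bot\gets\p{Up}(x,y)\land\beta$, for $\beta$ among
\[
\p Py<\p Qx,\quad\p Qy<\p Qx,\quad\p Qy=\p Qx.
\]
This is a plain and simple rule set. The graphs of the constraints are cycles
of length three or five. We adjust their lengths at the end.

\emph{The sequence.}
Define cells $e_{i,n}$ for $0\leq i<n$, and nodes $v_n$, by
\[
e_{0,1}=e,\quad e_{i-1,n}=h(e_{i,n})\ \ (i>0),\quad
e_{n,n+1}=h(e_{0,n}),\quad v_{n+1}=q(e_{n,n+1})\ \ (n\geq1).
\]
Go through the cells after $e$ in the order given by $h$. For $e_{i,n}$, list
first the equation $q(e_{i,n})\approx v_n$, unless $i=n-1$, and then the
equation $p(e_{i,n})\approx v_i$.

The clauses and all these equations have a model on the cells and nodes. In it,
$e_{i,n}$ has a $\p P$-edge to $v_i$ and a $\p Q$-edge to $v_n$, and it
satisfies $\p{Far}$ iff $i<n-1$. The edge from $e_{i,n}$ to $h(e_{i,n})$ is
$\p{Down}$ if $i>0$ and $\p{Up}$ if $i=0$. The predicate $\p{Zero}$ holds of
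$v_0$ and $\p{Pos}$ of the other nodes. The remaining unary predicates hold
where the clauses derive them. The three abbreviations then compare the indices
of nodes, and no constraint is violated.

Let $E$ be an initial segment whose next equation belongs to $e_{i,n}$. By
induction, the active elements of $J(E)$ are the cells up to $e_{i,n}$, the
nodes $v_0,\dots,v_n$, and the left-hand side $t$ of that equation. All earlier
cells have their two edges as in the model. Indeed, $t$ satisfies $\p{Node}$
but neither $\p{Zero}$ nor $\p{Pos}$, so it creates nothing. Merging a $q$-term
derives $\p{Ask}$ and creates the $p$-term. Merging a $p$-term creates the next
cell and its $q$-term. After an $\p{Up}$-edge this $q$-term is the new node. It
satisfies $\p{Pos}$, so the $p$-term is created at once. This gives (a)
and~(b).

\emph{No other merge is consistent.}
Let $x=e_{i,n}$ and $y=h(x)$, and suppose all cells up to $x$ have their edges.
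If $i>0$, the five $\p{Down}$ constraints forbid, in order,
\[
\begin{array}{l}
\p P(y,v_i),\qquad \p P(y,v_j)\ \text{for}\ i<j\leq n,\qquad
\p P(y,v_j)\ \text{for}\ j\leq i-2,\\[2pt]
\p Q(y,v_k)\ \text{for}\ i\leq k<n,\qquad \p Q(y,v_k)\ \text{for}\ k<i.
\end{array}
\]
In the last four cases the value of $w$ is $e_{i,j}$, $e_{j,i}$, $e_{k,n}$ and
$e_{k,i}$, respectively. Each of these is $x$ or an earlier cell. So among the
nodes $v_0,\dots,v_n$, the term $p(y)$ can only equal $v_{i-1}$, and $q(y)$ can
only equal $v_n$. Also $y$ cannot equal an earlier cell $e_{j,k}$, since such a
cell has $k<n$ or $j\geq i$.

If $i=0$, all cells $e_{j,n}$ are available. The $\p{Up}$ constraints forbid
$\p P(y,v_j)$ for $j<n$ and $\p Q(y,v_k)$ for $k\leq n$. Thus $y$ cannot equal
an earlier cell, and $v_{n+1}$ cannot equal an earlier node. The clause
$\bot\gets\p P(x,y)\land\p Q(x,y)$ excludes $p(y)\approx v_{n+1}$, leaving only
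$p(y)\approx v_n$.

The same clause separates $v_0$ from $v_1$, and no cell can equal an element
satisfying $\p{Node}$. An inconsistent merge stays inconsistent as $E$ grows.
This proves (c), and Proposition~\ref{prop:forced} gives divergence.

\emph{Cycles of length $\ell$.}
Add the clause $\p{Id}(x,x)\gets\p{Cell}(x)$. In each constraint whose cycle is
too short, replace $\p{Down}(x,y)$ by
\[
\p{Id}(x,x_1)\land\dots\land\p{Id}(x_{j-1},x_j)\land\p{Down}(x_j,y)
\]
for a suitable $j$, and similarly for $\p{Up}$. The predicate $\p{Id}$ is
derived exactly on the diagonal of $\p{Cell}$, so the argument is unchanged.
\end{proof}

The two propositions combine into the second classification.

\begin{theorem}[Dichotomy for rule bodies]
\label{thm:cycles}
Let $\mathcal G$ be a class of finite graphs closed under isomorphism and
induced subgraphs. Consider the simple rule sets whose rule graphs lie in
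$\mathcal G$, with the transformation $\rr\circ\udb$.
\begin{enumerate}[(i)]
\item If no cycle of length at least five belongs to $\mathcal G$, depth-first
search halts on every eager equality-first derivation for each of these sets.
\item Otherwise one of these sets is a Horn set on which it diverges for every
equality-first derivation.
\end{enumerate}
\end{theorem}

\begin{proof}
In (i), no graph in $\mathcal G$ has an induced cycle of length at least five,
and Proposition~\ref{prop:short} applies. In (ii), $\mathcal G$ contains such a
cycle and hence also a single edge. So Proposition~\ref{prop:long} applies.
\end{proof}

\section{Load-Bounded Blocking}
\label{sec:load}

In Proposition~\ref{prop:long}, ever more terms are merged into each node. The
nodes thereby keep all cells close to one another. This suggests preferring the
equation only while the elements concerned are little used.

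Let $M$ be flat, with $m$ unary function symbols. A derivation is
\emph{load-bounded} if the children of a blocking inference on $s$ and $t$ at a
node $B$ are ordered as follows.
\begin{description}
\item[(1)] Add up the loads of the values of $s$ and $t$ in $I(B)$.
\item[(2)] If the sum is at most $8m$, put $s\approx t$ first. Otherwise put
$s\not\approx t$ first.
\end{description}
The loads can be read off the congruence closure of the branch. No clause is
added and no case is omitted. The bound $8m$ does not depend on the rules, and
it does not limit the size of the domain.

\begin{theorem}[Termination of load-bounded blocking]
\label{thm:load}
Let $M$ be any rule set, simple or not. Depth-first search halts on every eager
load-bounded derivation for $\rr\circ\udb$ or $\crr\circ\udb$. If $M$ is
satisfiable, the model returned has $2^{2^{O(|M|)}}$ elements.
\end{theorem}

\begin{proof}
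We first show that, along the greedy branch, the loads of the terms on the
branch never decrease and never exceed $8m$. As $M$ is equality-free, only
blocking inferences change the congruence. Consider one on $s$ and $t$ at a
node $B$ of that branch. Pull back a model of $M$ in which $B$ is true to the
elements of $I(B)$. This gives a model of $M$ and $B$ in which $s$ and $t$ are
distinct. So the child with $s\not\approx t$ is viable, and the equation is
chosen only if the two loads sum to at most $8m$.

At least one of the two elements is not the value of a term on the most recent
settled node, since otherwise the blocking instance would be true. By flatness,
the terms introduced since that node are not arguments of terms on $B$. The
merge therefore identifies no other elements of $B$. It adds the two loads and
leaves the loads of the other elements of $B$ unchanged. The remaining elements
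of $I(B)$ have load at most one. This proves the claim.

Now use the model of Section~\ref{sec:surgery}, with all function symbols in
one group. Each element lies in at most $8m+1$ bags other than $K$. So $\Gamma$
has degree at most $\delta=(8m+1)m+|K|$. Let $\ell\geq3$ bound the number of
variables in a rule, and let $\tau=2^{|M|(1+3^\ell)}$ bound the number of
$\emptyset$-types. By \eqref{eq:load}, at least $n/2$ elements of
$D\setminus K$ have load at most $4m$ at $B^*$.

Suppose $n/2>\tau\delta^{\ell+1}$. Then more than $\delta^{\ell+1}$ of these
elements have the same $\emptyset$-type. Let $b'$ be born first among them. At
most $\delta^{\ell+1}$ elements are within distance $\ell$ of $b'$, so one of
them, say $b$, is farther away. Every bag containing $b$ is then at distance at
least $\ell$ from $b'$. By Proposition~\ref{prop:surgery} with $Z=\emptyset$,
the element $b$ can be replaced by $b'$.

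Since loads do not decrease, at the first blocking inference on terms with
values $b$ and $b'$ the two loads sum to at most $8m$. So the equation is its
first child, contrary to Proposition~\ref{prop:replace}. Hence
$n\leq2\tau\delta^{\ell+1}$, and we may take $\ell\leq\max(3,|M|)$.
\end{proof}

Formulae of the equality-free unary negation fragment are built from relational
atoms by $\land$, $\lor$, $\exists$, and negation of formulae with at most one
free variable \citep{tCS13}.

\begin{corollary}
Every sentence of the equality-free unary negation fragment can be effectively
transformed into an equisatisfiable rule set whose models are models of the
sentence. Thus eager load-bounded depth-first search decides the fragment, and
it returns a finite model of every satisfiable sentence.
\end{corollary}

\begin{proof}
Work from the inside out, naming negated subformulae and the whole sentence by
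unary predicates. A closed formula is given a dummy free variable. Once its
inner negations are named, a formula with one free variable can be written as a
disjunction of formulae
$\exists\bar y\,(\alpha_1\land\dots\land\alpha_j)$ with atoms $\alpha_i$. Name
each of these by $P(x)$. Add $P(x)\gets\alpha_1\land\dots\land\alpha_j$ and the
clauses $\alpha_i'\gets P(x)$, where $\alpha_i'$ has fresh Skolem terms $f(x)$
in place of the variables $\bar y$. Disjunctions and negations of names are
defined by one-variable clauses. Finally, assert the name of the sentence of a
constant. The result is a rule set, and Theorem~\ref{thm:load} applies.
\end{proof}

\section{Conclusions}

We have determined when depth-first, equality-first search with by-need range
restriction and unrestricted blocking is a decision procedure, both for prefix
classes and for simple rule sets classified by their rule graphs. In neither
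setting is there an intermediate case: either all eager strategies succeed, or
one Horn set defeats every equality-first strategy. Failure does not require a
node without finite models. A prover can pass finite models forever, because it
makes every merge that is consistent.

For rule sets, a change in the order of the two cases is enough to guarantee
termination. Load-bounded blocking needs only a count for each congruence
class, so it should be easy to add to an existing prover. We have not evaluated
it experimentally.

Our results concern the abstract derivations of Section~\ref{sec:dfs}. The
termination theorems assume eager unrestricted domain blocking and do not cover
the shifting transformation of \citet{BS16}. The counting behind them also
depends on function symbols being at most unary. It remains to be seen whether
a comparably simple ordering of cases makes depth-first search terminate on the
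whole guarded fragment.

\end{document}
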